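\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}

\title{Differentially Private Multi-party Computation:\\
Optimality of Randomized Response by Unbiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Kairouz, Oh and Viswanath that, when every party holds one bit, no differentially private interactive protocol is more accurate than randomized response. We give a short, self-contained proof. The probability of a transcript is a product of affine functions of the input bits, so it can be evaluated at real inputs. We evaluate it at the unbiased estimates of the bits that randomized response provides. Privacy makes the resulting numbers a probability distribution, and unbiasedness makes a sample from it an exact simulation of the protocol. This gives the whole theorem: any number of parties, unequal privacy levels, arbitrary functions and accuracy measures, average and worst case, for all parties and a central observer at once.
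\end{abstract}

\section{Introduction}
\label{sec:intro}

In private multi-party computation, several parties exchange messages in order to evaluate functions of their joint data. Differential privacy \cite{DMNS06} limits how much the record of this exchange may depend on the data of any one party, and so limits the accuracy of the answers. The parties may talk for many rounds and adapt each message to what they have heard, so there is a very large class of protocols to optimize over.

Kairouz, Oh and Viswanath \cite{KOV14} solved this optimization problem for parties holding one bit each. Whatever the functions and the measure of accuracy, it is optimal for each party to flip its bit with a suitable probability, announce the result, and stop. This protocol is Warner's randomized response \cite{War65}.

We give a simpler proof of their theorem. Warner's scheme comes with an unbiased estimate of each bit, which takes one value below $0$ and one above $1$. Our proof can be summarized as follows:
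\begin{quote}
{\em to simulate a private protocol, substitute these estimates for the bits in its transcript probabilities.}
\end{quote}
Extrapolating a probability outside $[0,1]$ could make it negative. However, the two privacy inequalities of a party say exactly that its factor in the transcript probability is non-negative at the two values of its estimate. The rest is linearity of expectation.

\bigskip\noindent
{\bf Related Work.}
Goyal, Mironov, Pandey and Sahai \cite{GMPS13} found the optimal protocols for two-party AND and XOR. We know of three earlier routes to the general theorem.

The original proof \cite{KOV14} writes down infinite-dimensional linear programs, one for average and one for worst-case accuracy. It determines the faces and vertices of the convex hull of a manifold of rank-one tensors, and applies duality. A primal variant at the end of its Section 3.1.2 rests on the same polytope lemma. Up to scaling, the non-negative products that we use appear in its Appendix A.2, as the inequalities defining the polytope. We use them directly as probabilities, which removes the polytope and the linear programs.

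The same authors later reduced the theorem to the statement that every private transcript can be simulated from randomized response; see \cite{KOV15} and \cite[Appendix D]{KOV17}. We take this reduction from them. They obtain the simulation by induction over the parties, comparing hypothesis testing regions at each step and invoking Blackwell's theorem \cite{Bla53}. That work also considers approximate privacy, to which we return in Section~\ref{sec:discussion}.

The third route is the closest to ours. Murtagh and Vadhan \cite{MV18} wrote the simulator for a single non-interactive mechanism explicitly, and for one party our formula is theirs. Vadhan and Wang \cite[Theorem 1.10]{VW21} extended it to a single interactive mechanism. One can deduce the multi-party theorem by first turning each party's strategy into a mechanism that is private against every adversary, then building an interactive simulator for it round by round, and finally running these simulators together. Their simulator does more than is needed here, since it answers adversarial queries online. We work only with complete transcripts, so partial histories, conditional distributions and adversaries do not appear. For the same reason, our proof covers the rank-one relaxation in \cite[Equation (11)]{KOV14}, whose feasible points need not come from any strategies.

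Our remaining ingredients are also known. The product form of transcript probabilities is the rectangle property of communication complexity \cite{KN97}, used in this setting in \cite{GMPS13,KOV14}. Lin and Kifer \cite[Section 5.1]{LK12} characterized the post-processings of randomized response by linear inequalities. That independent noise acts on a multilinear polynomial by an affine change of its variables is standard in the analysis of Boolean functions \cite[Chapter 2]{OD14}. Our contribution is to combine these facts into a proof that consists of one substitution and three short checks.

\section{Problem formulation}
\label{sec:model}

We use the model of \cite{KOV14}. Party $i\in[k]$ holds a bit $x_i$ and has private coins, independent across parties. At each step, the messages sent so far determine whether the protocol stops and, if not, who speaks. The speaker broadcasts a function of its bit, its coins and the earlier messages. (Public coins can be broadcast by any party.) The complete list of messages is the transcript $\tau$, which ranges over a countable set $\cT$. We identify a protocol with the row-stochastic matrix $P_{x,\tau}=\prob(\tau\,|\,x)$, where $x\in\{0,1\}^k$, and we omit transcripts that have probability zero for every input.

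Party $i$ wants to compute $f_i:\{0,1\}^k\to\cY$, where $\cY$ is finite, and has an accuracy measure $w_i:\cY\times\cY\to\reals$. Its decision rule consists of a row-stochastic matrix $Q^{(b)}$ for each value $b$ of its bit: on seeing $\tau$, it outputs $y$ with probability $Q^{(b)}_{\tau,y}$. We treat the central observer as a silent party $i=0$ with the constant bit $x_0=0$. The accuracy on input $x$ is
\begin{equation}
A_i(x)\;=\;\sum_{y\in\cY}\big(PQ^{(x_i)}\big)_{x,y}\;w_i(f_i(x),y)\;.
\label{eq:acc}
\end{equation}
The {\em average accuracy} is $2^{-k}\sum_x A_i(x)$, and the {\em worst-case accuracy} is $\min_x A_i(x)$.

For a given protocol, the average accuracy is a sum of separate terms, one for each pair $(\tau,b)$. It is therefore maximized by answering, on $(\tau,b)$, with
\begin{equation}
y\;\in\;\arg\max_{y'\in\cY}\;\sum_{x:\,x_i=b}P_{x,\tau}\,w_i(f_i(x),y')\;.
\label{eq:ave}
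\end{equation}
The worst-case accuracy is a minimum of separate terms, one for each $b$. It is therefore maximized by
\begin{equation}
Q^{(b)}\;\in\;\arg\max_{Q\text{ row-stochastic}}\;\;\min_{x:\,x_i=b}\;\sum_{y\in\cY}(PQ)_{x,y}\,w_i(f_i(x),y)\;.
\label{eq:wc}
\end{equation}
These are the decision rules (2) and (4)--(6) of \cite{KOV14}. We need them only for finite $\cT$, where the maximum in \eqref{eq:wc} exists by compactness.

Given levels $\lambda_i=e^{\varepsilon_i}\ge1$, the protocol is {\em $\{\lambda_i\}$-differentially private} if
\begin{equation}
P_{x,\tau}\;\le\;\lambda_i\,P_{x',\tau}
\label{eq:dp}
\end{equation}
for all $\tau$, all $i\in[k]$, and all $x,x'$ that differ only in coordinate $i$.

\bigskip\noindent
{\bf Product form.}
A run produces the transcript $\tau$ exactly when every party, given each prefix of $\tau$ at which it speaks, sends the next message of $\tau$. The condition on party $i$ involves only its own bit and coins. Call its probability $u_{i,\tau}(x_i)$. The coins are independent, so
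\begin{equation}
P_{x,\tau}\;=\;\prod_{i=1}^k u_{i,\tau}(x_i)\;.
\label{eq:product}
\end{equation}
Suppose $P$ is private, and fix the bits other than $x_i$ as in some input for which $\tau$ has positive probability. Their factors are positive and cancel from \eqref{eq:dp}, leaving
\begin{equation}
u_{i,\tau}(0)\le\lambda_i\,u_{i,\tau}(1)
\qquad\text{and}\qquad
u_{i,\tau}(1)\le\lambda_i\,u_{i,\tau}(0)\;.
\label{eq:ratio}
\end{equation}

\bigskip\noindent
{\bf Randomized response.}
Each party independently broadcasts a bit $z_i$ that equals $x_i$ with probability $\lambda_i/(1+\lambda_i)$. We write $R_{x,z}$ for the matrix of this protocol. It satisfies \eqref{eq:dp}, because changing $x_i$ multiplies $R_{x,z}$ by $\lambda_i^{\pm1}$. For $\lambda_i>1$, Warner's estimate of $x_i$ is
\begin{equation}
s_i\;=\;\frac{\lambda_i}{\lambda_i-1}\quad\text{if }z_i=1\;,
\qquad\qquad
s_i\;=\;\frac{-1}{\lambda_i-1}\quad\text{if }z_i=0\;.
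\label{eq:estimate}
\end{equation}
Its mean is $(\lambda_i^2-1)/(\lambda_i^2-1)$ when $x_i=1$ and $(\lambda_i-\lambda_i)/(\lambda_i^2-1)$ when $x_i=0$. Thus $\E[s_i]=x_i$.

\section{Main Result}
\label{sec:main}

We prove the main theorem of \cite{KOV14} in its original generality.

\begin{theorem}[{\cite[Theorem 3.1]{KOV14}}]
\label{thm:main}
Let $\lambda_1,\ldots,\lambda_k\ge1$, and let the functions $f_0,\ldots,f_k$ and accuracy measures $w_0,\ldots,w_k$ be arbitrary. For every party and for the central observer, randomized response with the rule \eqref{eq:ave} maximizes the average accuracy, and randomized response with the rule \eqref{eq:wc} maximizes the worst-case accuracy, over all $\{\lambda_i\}$-differentially private interactive protocols and all decision rules.
\end{theorem}

Randomized response does not depend on the $f_i$ or the $w_i$, so one run of it is optimal for everyone simultaneously.

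\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Let $P$ be a private protocol. Extend each factor in \eqref{eq:product} to an affine function on $\reals$,
\[
u_{i,\tau}(t)\;=\;(1-t)\,u_{i,\tau}(0)+t\,u_{i,\tau}(1)\;,
\]
and substitute the estimates \eqref{eq:estimate} for the bits:
\begin{equation}
K_{z,\tau}\;=\;\prod_{i=1}^k u_{i,\tau}(s_i)\;.
\label{eq:sim}
\end{equation}
If $\lambda_i=1$, then $u_{i,\tau}$ is a non-negative constant by \eqref{eq:ratio}, so its argument is irrelevant and we take $s_i=0$.

\medskip\noindent
{\em The entries of $K$ are non-negative.} For $\lambda_i>1$, the inequalities \eqref{eq:ratio} give
\[
u_{i,\tau}(s_i)\;=\;\frac{\lambda_i\,u_{i,\tau}(z_i)-u_{i,\tau}(1-z_i)}{\lambda_i-1}\;\ge\;0\;.
\]

\noindent
{\em The rows of $K$ sum to one.} Expanding \eqref{eq:sim} writes row $z$ of $K$ as a linear combination of the $2^k$ rows of $P$, in which row $x$ has coefficient $\prod_{i:x_i=1}s_i\prod_{i:x_i=0}(1-s_i)$. These coefficients sum to one, and so does each row of $P$.

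\medskip\noindent
{\em $RK=P$.} Fix the input $x$. The $s_i$ are independent, and each $u_{i,\tau}$ is either constant or an affine function of an unbiased estimate. Hence
\[
(RK)_{x,\tau}\;=\;\E\Big[\prod_i u_{i,\tau}(s_i)\Big]\;=\;\prod_i \E\big[u_{i,\tau}(s_i)\big]\;=\;\prod_i u_{i,\tau}(x_i)\;=\;P_{x,\tau}\;.
\]

Now let $Q^{(b)}$ be any decision rule for $P$. Since $K$ is row-stochastic, $KQ^{(b)}$ is a decision rule for randomized response. Since $R(KQ^{(b)})=PQ^{(b)}$, it has the same accuracy \eqref{eq:acc} on every input, and so the same average and worst-case accuracy. The rules \eqref{eq:ave} and \eqref{eq:wc} for $R$ do at least as well. \qed

\subsection{A two-party example}
\label{sec:example}

We illustrate \eqref{eq:sim} on an adaptive protocol with $\lambda_1=\lambda_2=4$. Party 1 reports its bit, correctly with probability $2/3$. Party 2 reports its bit, correctly with probability $4/5$. If party 2 said $1$, then party 1 makes a second, independent report, again correct with probability $2/3$.

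The estimates take the values $4/3$ and $-1/3$. For the transcript $111$, the factors are $u_{1,111}(t)=(1+3t)/9$ and $u_{2,111}(t)=(1+3t)/5$, so $K_{11,111}=(5/9)\cdot1$. The whole matrix $K$ is
\[
\begin{array}{c|cccccc}
z\;\backslash\;\tau & 00 & 10 & 010 & 011 & 110 & 111\\ \hline
00 & 7/9 & 2/9 & 0 & 0 & 0 & 0\\
10 & 2/9 & 7/9 & 0 & 0 & 0 & 0\\
01 & 0 & 0 & 5/9 & 2/9 & 2/9 & 0\\
11 & 0 & 0 & 0 & 2/9 & 2/9 & 5/9
\end{array}
\]
On input $x=11$, for instance, the simulation produces $111$ with probability $(4/5)^2(5/9)=16/45$. The protocol produces it with probability $(2/3)(4/5)(2/3)=16/45$.

\section{Discussion}
\label{sec:discussion}

We close with some consequences and limits of the identity $P=RK$, mostly on topics raised in \cite[Section 4]{KOV14}. None of this is needed for Theorem~\ref{thm:main}.

\bigskip\noindent
{\bf Uniqueness.}
A particular task, such as computing a constant, may have many optimal protocols. However, a private protocol $P$ that is optimal for all tasks is equivalent to $R$, in that each is a post-processing of the other. To see this, let the observer guess $x$, scoring one for a correct guess and zero otherwise, and let $Q$ be its best rule for $P$. The average accuracy is $2^{-k}\sum_{z,x}(KQ)_{z,x}R_{x,z}$. For fixed $z$, the entry $R_{x,z}$ is largest exactly when $x_i=z_i$ for all $i$ with $\lambda_i>1$. Optimality thus forces $KQ$ to preserve these coordinates. Applying $Q$ to the transcript, and redrawing the other coordinates uniformly, therefore turns $P$ into $R$.

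\bigskip\noindent
{\bf Multiple bits.}
Non-negativity of $K$ uses the fact that \eqref{eq:product} has one factor per bit. Suppose a party holds two bits and applies randomized response at level $\lambda>1$ to their XOR. It sends $1$ with probability
\[
\frac{1+(\lambda-1)(x_1+x_2-2x_1x_2)}{1+\lambda}\;.
\]
Substituting $-1/(\lambda-1)$ for both bits gives the negative number $-1/(\lambda-1)$. This agrees with the examples in \cite{KOV14} where bitwise randomized response is suboptimal.

\bigskip\noindent
{\bf Approximate differential privacy.}
Suppose \eqref{eq:dp} is relaxed, as in \cite[Section 4]{KOV14}, to $\prob(\tau\in S\,|\,x)\le\lambda_i\,\prob(\tau\in S\,|\,x')+\delta$ for all $S\subseteq\cT$. Take $k=2$, $\lambda_1=\lambda_2=1$ and $0<\delta<1$. The analogue of randomized response reveals each bit independently with probability $\delta$, and otherwise reveals nothing about it. The observer's best average probability of guessing the XOR is then $(1+\delta^2)/2$.

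Instead, let party 1 reveal its bit with probability $\delta$, and let party 2 reveal its bit exactly when party 1 does. This protocol satisfies the relaxed condition and achieves $(1+\delta)/2$. A simulation theorem for $\delta>0$, of the kind stated in \cite{KOV15,KOV17}, therefore needs a stronger hypothesis than this condition on the transcript.

\bigskip\noindent
{\bf Correlated sources and general utilities.}
The identity $P=RK$ holds input by input and involves no prior. If privacy is still defined by \eqref{eq:dp}, randomized response therefore remains optimal when accuracy is averaged over any distribution on $x$, correlated or not. One only weights the sum in \eqref{eq:ave} by that distribution. More generally, $R$ maximizes every utility that cannot increase under post-processing, such as the mutual information between the input and the transcript.

\end{document}
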